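# Leave-One-Out Sign Betting for Misspecified Regression: Factor Two and Log-Free Variance Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression with responses in $[0,1]$ and a possibly misspecified class, where error is the $L_1(P_X)$ distance to the regression function. Li, Han, and Jun (2026) proved variance-adaptive oracle inequalities with approximation factor 3, the best possible for proper learners. For infinite classes, their bound involves a factor $\log n$ and a comparison dimension in addition to the pseudo-dimension. We construct an improper learner that lowers the approximation factor to 2 and removes both the logarithm and the comparison dimension. It applies to every class of finite pseudo-dimension, and it is not given the noise level, the approximation error, or the confidence level. We also show that no learner has a factor below 2 and that the resulting realizable rate is optimal at every noise level. The main tool is a version of Haussler's one-inclusion inequality for noisy, real-valued labels.

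## 1 Introduction

When a regression estimate is used to make decisions, its quality is often governed by its mean absolute distance from $\eta(x):=\mathbb E[Y\mid X=x]$. We write $\epsilon_1(f):=\mathbb E|f(X)-\eta(X)|$ for this error and assume $Y\in[0,1]$.

**Regression under misspecification.** For a class $\mathcal F$ of $[0,1]$-valued predictors, let $\epsilon_{1,*}:=\inf_{f\in\mathcal F}\epsilon_1(f)$, and let $\bar\sigma^2:=\mathbb E[\operatorname{Var}(Y\mid X)]$. Li, Han, and Jun (2026) analyze the estimator of Baraud and Maillard (2025) under the name Sign-Betting Regression (SBR). In the general agnostic case, their Theorems 8 and 14 give, with probability at least $1-\delta$,
$$
\epsilon_1(\hat f)\le 3\epsilon_{1,*}+C\Big(\sqrt{(\bar\sigma^2+\epsilon_{1,*})\alpha'}+\alpha'\Big).\tag{1}
$$
For a finite class, $\alpha'=\log(2|\mathcal F|^2/\delta)/n$. For an infinite class,
$$
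\alpha'=\frac{(1+\operatorname{Pdim}(\mathcal F)+d_{\rm cmp})\log(en)+\log(2/\delta)}n,
$$
where $d_{\rm cmp}$ is the VC dimension of the sets $\{h>f\}$ with $f,h\in\mathcal F$. They also prove that a learner restricted to $\mathcal F$ cannot improve the factor 3. This leaves two questions:

> *What is the best approximation factor when the output is unrestricted? Can one learner attain it together with the optimal variance-adaptive rate, for every class of finite pseudo-dimension?*

**Why existing methods do not resolve the problem.** In density estimation, factor 2 is attainable for finite classes by multiplicative weights (Kale, Shaeiri, and Talwar, 2026; Aamand et al., 2026). Those guarantees do not adapt to noise, and running such a method on a cover of an infinite class introduces a logarithm. In classification, optimal log-free bounds are known (Hanneke, 2016; Mathiasen, Qian, and Zhivotovskiy, 2026). They concern a loss that is observed on each example, whereas $|f(X)-\eta(X)|$ is not.

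**Our results.** Let $d:=\max\{1,\operatorname{Pdim}(\mathcal F)\}$. Our learner satisfies, with probability at least $1-\delta$,
$$
\epsilon_1(\hat g)\le 2\epsilon_{1,*}+C\Big(\sqrt{(\bar\sigma^2+\epsilon_{1,*})\alpha}+\alpha\Big),
\qquad \alpha:=\frac{d+\log(1/\delta)}n.\tag{2}
$$
Since $\operatorname{Pdim}(\mathcal F)\le\log_2|\mathcal F|$, this improves (1) for both finite and infinite classes. The factor 2 is optimal among all learners, and so is the realizable rate $\sqrt{\bar\sigma^2\alpha}+\alpha$. The result is statistical: the learner solves a convex program of exponential size.

**Paper organization.** Section 2 fixes notation. Section 3 presents the learner and its guarantee, and Section 4 gives the lower bounds. Appendix A discusses related work. Appendices B–F contain the remaining proofs.

## 2 Problem setting and learning objective

**Setting and notation.** The data $(X_t,Y_t)_{t\le n}$ are i.i.d. from an unknown distribution $P$ on $\mathcal X\times[0,1]$, and $\|\cdot\|_1$ is the $L_1(P_X)$ norm. The letter $C$ denotes a universal constant that may change between occurrences. For a vector $y$, we write $y_{-i}$ for $y$ without coordinate $i$.

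**Complexity.** The pseudo-dimension $\operatorname{Pdim}(\mathcal F)$ is the largest number of pairs $(x_i,a_i)$ on which the indicators $\mathbf 1\{f(x_i)>a_i\}$ realize every binary pattern. We assume it is finite. A subset of $[0,1]^m$ is regarded as a class on $[m]$.

**Improper learning.** The learner may return any function $\mathcal X\to[0,1]$. Ours depends on the inputs only through a finite set of rounded prediction vectors. We assume this set is a measurable function of the inputs, which is automatic for countable $\mathcal F$.

## 3 Leave-one-out sign betting and variance-adaptive bounds

### 3.1 Leave-one-out sign betting

If a bet $s\in[-1,1]$ is placed before $Y$ is seen, then $\mathbb E[s(f(X)-Y)]\le\epsilon_1(f)$. We therefore look for predictions whose distance from each $f$ is paid for by the winnings of some bet against $f$.

Let $G:=\{0,1/n,\dots,1\}$, and let $F\subseteq G^m$ have pseudo-dimension at most $d$. A *strategy* consists of predictions $g_i(y_{-i})\in[0,1]$ and bets $s_i(f,\kappa,y_{-i})\in[-1,1]$, for $i\in[m]$, $y\in G^m$, $f\in F$, and $\kappa\in G\setminus\{0\}$. With the universal constant $C_1$ of Theorem 1 below, put
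$$
\zeta_i:=|g_i-f_i|-(1+C_1\kappa)\,s_i\,(f_i-y_i)-C_1\kappa(y_i-f_i)^2 .
$$
The strategy is *feasible* if
$$
\sum_{i=1}^m\zeta_i\le \frac{C_1d}{\kappa}\qquad\text{for all }(f,y,\kappa).\tag{3}
$$
The feasible strategies form a compact convex set, which is nonempty by Proposition 2. We select its element of least Euclidean norm. By uniqueness, this selection commutes with permutations of the coordinates.

**The learner.** Round all responses and all values of functions in $\mathcal F$ down to $G$. For a query $x$ and $n/2<t\le n$, take the selected strategy for the restriction of the rounded class to $(X_1,\dots,X_{t-1},x)$. Let $\hat g_t(x)$ be its prediction at the last coordinate, given the first $t-1$ responses. Return
$$
\hat g:=\frac1{\lceil n/2\rceil}\sum_{n/2<t\le n}\hat g_t .\tag{4}
$$

### 3.2 Posterior geometry of sign betting

Feasibility follows from an inequality for conditional medians. It assumes no independence among the coordinates.

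**Theorem 1 (One-inclusion inequality for noisy labels).** *There is a universal constant $C_1\ge1$ with the following property. Let $F\subseteq[0,1]^m$ be finite, with pseudo-dimension at most $d$, where $d\ge1$. Let $(f,y,\kappa)$ be a finitely supported random element of $F\times[0,1]^m\times(0,1]$, and define*
$$
L:=\frac1m\sum_{i}\big|f_i-\mathbb E[y_i\mid f,\kappa,y_{-i}]\big|,\qquad Q:=\frac1m\sum_i(y_i-f_i)^2 .
$$
*Then*
$$
\frac1m\sum_i\mathbb E\big|f_i-\operatorname{med}(f_i\mid y_{-i})\big|\le \mathbb E\Big[L+C_1\kappa(L+Q)+\frac{C_1d}{\kappa m}\Big].\tag{5}
$$

For binary $F$, $y=f$, and $\kappa=1$, this is the conditional-variance inequality of Haussler (1995), up to a constant. The leading coefficient 1 on $L$ is what produces approximation factor 2.

**Proposition 2 (Feasibility).** *A strategy satisfying (3) exists.*

*Proof.* Given a prior on $(f,y,\kappa)$, take $g_i=\operatorname{med}(f_i\mid y_{-i})$ and $s_i=\operatorname{sign}(f_i-\mathbb E[y_i\mid f,\kappa,y_{-i}])$. Then (5) says that $\mathbb E[\sum_i\zeta_i-C_1d/\kappa]\le0$. This expectation is linear in the prior and convex and continuous in the strategy. Both range over finite-dimensional compact convex sets. By the minimax theorem, one strategy works for all priors, including point masses. ∎

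Theorem 1 is proved in Appendices C and D. We reveal the labels in random order and track the error of the posterior median. A bet on which side of the median $f_i$ lies would certify this error if it were uncorrelated with $y_i$. Bounding that correlation by all the information gained about $f$ costs a logarithm. We instead modify the bet so that it has short approximate descriptions at every scale of the residual. The modification is paid for by the decrease in the median's error, which gives a contracting recursion.

### 3.3 Main variance-adaptive guarantee

**Theorem 3 (Log-free variance-adaptive guarantee).** *For every $P$, $n\ge1$, $\delta\in(0,1)$, and fixed $f_0\in\mathcal F$, with probability at least $1-\delta$, the predictor (4) satisfies*
$$
\|\hat g-f_0\|_1\le\epsilon_1(f_0)+C\Big(\sqrt{(\bar\sigma^2+\epsilon_1(f_0))\alpha}+\alpha\Big).\tag{6}
$$

Up to the estimation term, $\hat g$ is thus as close to $f_0$ as $\eta$ is. The proof is in Appendix E.

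### 3.4 Consequences of the main guarantee

**General agnostic guarantee.** Choose $f_0$ with $\epsilon_1(f_0)\le\epsilon_{1,*}+1/n$. The triangle inequality and the arithmetic–geometric mean inequality give the following.

**Corollary 4.** *With probability at least $1-\delta$, inequality (2) holds. On the same event, for all $\rho\in(0,1]$,*
$$
\epsilon_1(\hat g)\le(2+\rho)\epsilon_{1,*}+C\sqrt{\bar\sigma^2\alpha}+C\alpha/\rho .
$$

**Realizable case.** Taking $f_0=\eta$ removes the approximation terms.

**Corollary 5.** *If $\eta\in\mathcal F$, then with probability at least $1-\delta$,*
$$
\epsilon_1(\hat g)\le C\left(\sqrt{\frac{\bar\sigma^2(d+\log(1/\delta))}n}+\frac{d+\log(1/\delta)}n\right).
$$

For binary classes, this is the optimal realizable PAC rate.

**Favorable misspecification.** Li, Han, and Jun state their theorems with a comparator-dependent betting value and a localized second moment. On favorable instances, these can make their bound smaller than (2). Our improvement concerns the general agnostic and realizable guarantees and does not replace those refinements.

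## 4 Optimality of the approximation factor and the rate

**Theorem 6 (Lower bounds for all learners).** *The following statements cover randomized and improper learners.*

*(a) For every $c\in[1,2)$, there are a two-element class and $\varepsilon_c>0$ such that, for every $n$ and every learner, some $P$ satisfies*
$$
\mathbb P\big(\epsilon_1(\hat g)>c\,\epsilon_{1,*}+\varepsilon_c\big)\ge1/3 .
$$

*(b) For every $d\ge1$, there is a class of pseudo-dimension $d$ with the following property. If $\sigma^2\in[0,1]$, $\delta\le1/16$, and $\alpha\le1$, then for every learner some realizable $P$ with $\bar\sigma^2\le\sigma^2$ satisfies*
$$
\mathbb P\Big(\epsilon_1(\hat g)\ge 2^{-10}\big(\sqrt{\sigma^2\alpha}+\alpha\big)\Big)>\delta .
$$

The proof, in Appendix F, adapts known constructions. Together with the results of Li, Han, and Jun, it shows that the optimal universal factor is 3 for proper learners and 2 for unrestricted learners.

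## 5 Conclusion

Finite pseudo-dimension suffices for a single learner to attain the optimal approximation factor and the optimal variance-adaptive realizable rate. We have not determined whether the cross term $\sqrt{\epsilon_{1,*}\alpha}$ in (2) is necessary at factor exactly 2. Efficient implementations for structured classes also remain open.

# Appendix

## A Related work

**Closest prior work: sign-based regression.** Baraud and Maillard (2025) introduced the min–max signed-residual estimator for fixed design. Li et al. (2026) obtained variance-adaptive $L_1$ bounds under realizability. Li, Han, and Jun (2026) established the misspecified random-design bounds that we improve. SBR bets in the directions $\operatorname{sign}(h-f)$ with $h\in\mathcal F$. Our bets may be arbitrary functions of the other labels.

**Hypothesis selection and the factor two.** The idea of aiming for an inequality of the form (6) is due to Bousquet, Kane, and Moran (2019), in density estimation. The matching lower bound there follows from Chan et al. (2014). For finite classes, Bousquet et al. (2021) obtained nearly optimal sample complexity, and Kale, Shaeiri, and Talwar (2026) and Aamand et al. (2026) obtained the optimal order. Zou (2026) uses weighted medians with balanced sign tests, and the bet in Step 1 of Appendix C is a test of that kind. Our contribution is to attain factor 2 in regression, with an unknown marginal, at a variance-adaptive and log-free rate governed by pseudo-dimension.

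**Leave-one-out prediction.** One-inclusion prediction originates with Haussler, Littlestone, and Warmuth (1994). Mathiasen, Qian, and Zhivotovskiy (2026) proved its optimal agnostic form for classification. For binary classes and deterministic binary labels, their result gives factor 1 in our metric. Theorem 6(a) rules this out for general noisy regression. Appendix E adapts the suffix-averaging argument of Aden-Ali et al. (2023), as they also do.

**Information and chaining.** Revealing random coordinates to reduce posterior correlations is the pinning method of Montanari (2008) and Raghavendra and Tan (2012). Step 6 of Appendix C combines it with chaining of mutual information (Asadi, Abbe, and Verdú, 2018) and level-dependent truncation (Ossiander, 1987).

## B Auxiliary inequalities

In Appendices B–D, $F$ is as in Theorem 1. We write $\langle w\rangle_A:=|A|^{-1}\sum_{i\in A}w_i$ and $\mathbb E[V;E]:=\mathbb E[V\mathbf 1_E]$. Operations on vectors are coordinatewise.

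A *comparison* is a map $f\mapsto\mathbf 1\{f_i>a\}$. Because $F$ is finite, every nondecreasing binary function of $f_i$ is a comparison. By Sauer's lemma, $N$ comparisons have at most $e^{\Gamma(N)}$ joint outcomes on $F$, where $\Gamma(N):=d\log(e+eN/d)$. For $b\ge1$ and $k\ge0$,
$$
\Gamma(bN)\le d\log(eb4^k)+4^{-k}N .\tag{7}
$$

**Lemma 7 (Comparing two blocks).** *Let $S,S'$ be disjoint sets of equal size, and let $(i_p,U_p)_{p\in S\cup S'}$ be exchangeable elements of $[m]\times[0,1]$. Fix $\phi\in[0,1]^m$, and call $p$ marked if $U_p\le\phi_{i_p}$. Let $N_S(B)$ count the marked $p\in S$ with $i_p\in B$. For a fixed family $\mathcal B$ of subsets of $[m]$, let $\Pi$ be the number of its traces on $\{i_p:p\text{ marked}\}$. Then*
$$
\mathbb E\max_{B\in\mathcal B}\{N_{S'}(B)-2N_S(B)\}\le4\,\mathbb E\log\Pi .
$$

*Proof.* Pair the positions of $S$ and $S'$, and swap each pair independently with probability $1/2$. For $a,b\in\{0,1\}$, we have $\frac12(e^{(a-2b)/4}+e^{(b-2a)/4})\le1$. So for each trace, $\exp\{(N_{S'}-2N_S)/4\}$ has mean at most 1 over the swaps. Sum over traces and apply Jensen's inequality. ∎

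**Lemma 8 (Weighted uniform deviations).** *Fix $I\subseteq[m]$ and $w\in[0,1]^I$. Let $\mathcal K$ be the convex hull of the union of two subsets of $\{0,1\}^I$, each of VC dimension at most $d$. For $\gamma>0$ and a $(1/\gamma)$-Lipschitz function $\chi$, put*
$$
\mathcal K_+:=\operatorname{conv}\{(c-\tfrac12)_+:c\in\mathcal K\},\qquad
\mathcal K_\gamma:=\{(\chi(c)-c'/\gamma)_+:c\in\mathcal K,\ c'\in\mathcal K_+\}.
$$
*If $A$ is a uniformly random subset of $I$ of a given size at least $\ell$, then, for either sign,*
$$
\mathbb E\sup_{h\in\mathcal K_+}\pm\big(\langle wh\rangle_A-\langle wh\rangle_I\big)\le C\sqrt{d\langle w\rangle_I/\ell}.
$$
*The same holds for $\mathcal K_\gamma$ with $C/\gamma$ in place of $C$.*

*Proof.* The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4, whose proof applies to vectors). Symmetrization then bounds the left side by twice the Rademacher average of the vectors $wh$. For the binary classes, the VC entropy bound and Dudley's integral bound this average by $C\sqrt{d\langle w^2\rangle_I/\ell}$ (van der Vaart and Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.8). Finally, Rademacher averages are unchanged by convex hulls, are subadditive, and grow by at most the Lipschitz constant under coordinatewise maps. ∎

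## C One phase of random revelation

Write $\theta=(f,y,\kappa)$. Independently of $\theta$, draw a uniform permutation $(i_1,\dots,i_m)$ of $[m]$ and i.i.d. uniform variables $U_1,\dots,U_m\in[0,1]$. Let $\mathcal H_p$ be generated by $(i_a,y_{i_a},U_a)_{a\le p}$, and let $I_p:=\{i_{p+1},\dots,i_m\}$. Given $\mathcal H_p$, the order of $I_p$ and the later $U_a$ are independent of $\theta$.

Let $\mu_p$ be the law of $f$ given $\mathcal H_p$, and let $g^p_i$ be the lower median of $f_i$ under $\mu_p$. For $p<m$, put
$$
D_p:=\langle|f-g^p|\rangle_{I_p},\qquad\Phi_p:=\mathbb ED_p .
$$
Then $\Phi_p$ is the least mean absolute error in predicting $f_{i_m}$ from $(\mathcal H_p,i_m)$. Hence it is nonincreasing, and $\Phi_{m-1}$ is the left side of (5).

**Lemma 9 (One phase).** *If $t,\ell\ge1$, $t+5\ell\le m/2$, and $\beta:=d/\ell$, then*
$$
\Phi_t\le\mathbb EL+4(\Phi_t-\Phi_{t+4\ell})+C\Big(\beta+\mathbb E\sqrt{\beta(D_t+Q)}\Big).
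$$

*Proof.* Divide positions $t+1,\dots,t+5\ell$ into consecutive blocks $S_0,\dots,S_4$ of length $\ell$. Draw $T$ independently so that $T+1$ is uniform on $S_3$. Include $T$ in $\mathcal H_T$, and set $J:=i_{T+1}$. Given $(\theta,\mathcal H_T)$, the index $J$ and each $i_p$ with $p\in S_4$ are uniform on $I_T$. For $p\le t+3\ell$, the index $J$ is uniform on $I_p$ given $(\theta,\mathcal H_p)$. Define
$$
u:=f-g^t,\qquad z:=y-g^t,\qquad\lambda:=\Big(1+\frac1d\sum_{p\in S_0}z_{i_p}^2\Big)^{-1/2}\le1 .
$$
For any other $f'\in F$, write $u':=f'-g^t$. We will construct a bet $s$ and bound the three terms of
$$
|u_J|=s_J(f_J-y_J)+(|u_J|-s_Ju_J)+s_Jz_J .\tag{8}
$$

**In Steps 1–6, everything is conditional on $\mathcal H_{t+\ell}$**, so $g^t$ and $\lambda$ are fixed. Put
$$
\mathcal G:=\mathcal H_{t+2\ell},\qquad v:=\mathbb Ez_J^2,\qquad r:=\beta+\lambda^2v,\qquad\Delta:=\mathbb E\big[|u_J|-|f_J-g^T_J|\big].
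$$
For $k\ge0$, let $\phi_{k,i}:=\min\{1,4^k\lambda^2z_i^2\}$. Call position $p$ *$k$-marked* if $U_p\le\phi_{k,i_p}$, and write $N_S^k$ for the corresponding counts in Lemma 7. The number $N_k$ of $k$-marked positions in $S_1\cup\dots\cup S_4$ has mean at most $4^{k+1}\lambda^2v\ell$. By (7),
$$
\mathbb E\,\Gamma(bN_k)\le C(k+\log b)\,r\ell\qquad(k,b\ge1).\tag{9}
$$

**Step 1: A balanced bet on a dyadic grid.** Let $\bar a:=\operatorname{sign}(a)2^{\lceil\log_2|a|\rceil}$, with $\bar0:=0$. This map is nondecreasing, and $|a|\le|\bar a|\le2|a|$. Take an independent uniform $\xi\in[0,1]$ and define the randomized rank
$$
q_i:=(1-\xi)\,\mu_T(\bar u'_i>\bar u_i)+\xi\,\mu_T(\bar u'_i\ge\bar u_i),
$$
where $\mu_T$ acts on $f'$. Given $\mathcal H_T$, each $q_i$ is uniform on $[0,1]$. Therefore $\bar s_i:=\mathbb E_\xi\operatorname{sign}(\frac12-q_i)$, which is a function of $(\mathcal H_T,i,\bar u_i)$, has conditional mean zero.

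Let $R_i:=\{u_i>0,q_i>\frac12\}\cup\{u_i<0,q_i<\frac12\}$ be the event that the sign is reversed. Then
$$
|\bar s_i-\operatorname{sign}u_i|=2\mathbb P_\xi(R_i)\qquad\text{if }u_i\ne0 .\tag{10}
$$
For every real $a$, the events $\{\bar u_i\ge a\}$ and $\{q_i\le\mu_T(\bar u_i'\ge a)\}$ agree almost surely. Thus
$$
\mathbb P\big(\bar u_i\ge a,\ q_i>\tfrac12\mid\mathcal H_T\big)=A_{\mu_T}(i,a),\qquad
A_\mu(i,a):=\big(\mu(\bar u'_i\ge a)-\tfrac12\big)_+ .\tag{11}
$$
Replacing $(u,\xi)$ by $(-u,1-\xi)$ replaces $q_i$ by $1-q_i$, so the negative side is symmetric. Integrating over $a>0$ on both sides gives
$$
\mathbb E[|\bar u_i|;R_i\mid\mathcal H_T]\le2\sum_\pm\int_0^\infty\big(\mu_T(\pm u'_i\ge a)-\tfrac12\big)_+da
=\mathbb E\big[|u_i|-|f_i-g_i^T|\mid\mathcal H_T\big].
$$
The equality holds because $a\mapsto\mathbb E[|u_i-a|\mid\mathcal H_T]$ has derivative $1-2\mu_T(u_i'\ge a)$ almost everywhere and is minimized at the median. Consequently,
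$$
\mathbb E[|\bar u_J|;R_J]\le\Delta,\qquad\mathbb E[|u_J|-\bar s_Ju_J]\le2\Delta .\tag{12}
$$

**Step 2: Large reversals carry little variance.** For $i\in I_{t+2\ell}$, define
$$
\tau_i:=\mathbb E[|\bar u_J|;R_J\mid\mathcal G,J=i].
$$
Then $\mathbb E\tau_J\le\Delta$. We claim that, for $0<\gamma\le1/2$,
$$
\mathbb E\big[z_J^2;\ R_J,\ |\bar u_J|>\tau_J/\gamma^2\big]\le C\big(\gamma v+\sqrt{\beta v}/\gamma\big).\tag{13}
$$
By symmetry, it suffices to treat $u_J>0$. Set
$$
\begin{aligned}
\bar A(i,a)&:=\mathbb E[A_{\mu_T}(i,a)\mid\mathcal G],&\chi(q)&:=\min\{1,(1+(q-\tfrac12)/\gamma)_+\},\\
\omega_i&:=\big(\chi(q_i)-\bar A(i,\bar u_i)/\gamma\big)_+,& w_i&:=z_i^2\mathbf 1\{\bar u_i>\tau_i/\gamma^2\}.
\end{aligned}
$$
Then
$$
w_J\mathbf 1\{q_J>\tfrac12\}\le z_J^2\omega_J+w_J\bar A(J,\bar u_J)/\gamma .\tag{14}
$$
Given $\theta$, the vectors $(\mathbf 1\{\bar u_i'>\bar u_i\})_i$ and $(\mathbf 1\{\bar u_i'\ge\bar u_i\})_i$, for $f'\in F$, form two fixed classes of VC dimension at most $d$. We use them in Lemma 8. In its notation, $q\in\mathcal K$ and $\omega\in\mathcal K_\gamma$.

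*The first term of (14).* We have $\omega_i\le1$. If $\omega_i>0$, then either $q_i\in(\frac12-\gamma,\frac12]$, or $q_i>\frac12$ and $\bar A(i,\bar u_i)<\gamma$. Given $\mathcal G$, the first event has probability $\gamma$. The second has probability at most $\gamma$, by (11) applied to the smallest possible value $a$ of $\bar u_i$ with $\bar A(i,a)<\gamma$. Hence $\mathbb E[\omega_i\mid\mathcal G]\le2\gamma$ for every $i$, whether revealed or not.

The set $V:=\{i_p:p\in S_1\}$ and the values of $z$ on it are $\mathcal G$-measurable, so $\mathbb E\langle z^2\omega\rangle_V\le2\gamma v$. Given $(\theta,T)$, both $V$ and $I_T$ are uniformly random subsets of $I_{t+\ell}$ of size at least $\ell$. Two applications of Lemma 8, followed by Jensen's inequality, give
$$
\mathbb E[z_J^2\omega_J]=\mathbb E\langle z^2\omega\rangle_{I_T}\le2\gamma v+C\sqrt{\beta v}/\gamma .
$$

*The second term of (14).* Let $(\mu^*,I^*,J^*)$ have the law of $(\mu_T,I_T,J)$ given $\mathcal G$, and let it be conditionally independent of $\theta$. Given $\theta$, $\mathcal G$, and its size, $I^*$ is a uniformly random subset of $I_{t+2\ell}$. The vector $h_i:=A_{\mu^*}(i,\bar u_i)$ lies in $\mathcal K_+$. By Lemma 8,
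$$
\mathbb E[w_J\bar A(J,\bar u_J)]=\mathbb E\langle wh\rangle_{I_{t+2\ell}}
\le\mathbb E\langle wh\rangle_{I^*}+C\sqrt{\beta v}
=\mathbb E[w_{J^*}h_{J^*}]+C\sqrt{\beta v}.
$$
For $a>0$, (11) and Markov's inequality give
$$
\mathbb E[A_{\mu^*}(i,a)\mid\theta,\mathcal G,J^*=i]=\mathbb P\big(\bar u_J\ge a,\ q_J>\tfrac12\mid\mathcal G,J=i\big)\le\tau_i/a .
$$
Taking $a=\bar u_i$ wherever $w_i>0$ shows that $\mathbb E[w_{J^*}h_{J^*}]\le\gamma^2v$. This proves (13).

Now take $\gamma=4^{-k}$ and use $\lambda\sqrt{\beta v}\le r$. We obtain
$$
\mathbb E\big[\phi_{k,J};\ R_J,\ |\bar u_J|>16^k\tau_J\big]\le Cr\qquad\text{if }k\ge1\text{ and }16^k\lambda\le1 .\tag{15}
$$

**Step 3: Envelopes with short descriptions.** For $k\ge1$, let
$$
F_k:=\{f'\in F:\langle|u'|\rangle_{I_t}\le4^k\beta/\lambda^2\},\qquad
e_k:=k^3r+4^k\lambda^2\,\mathbb E[z_J^2;f\notin F_k],
$$
and put $e_0:=r$. We construct a vector $h^k$ as a function of $(f,\mathcal G)$. If $f\notin F_k$, set $h^k\equiv-1$.

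If $f\in F_k$, let $M_0$ be the set of indices at $k$-marked positions of $S_1$. For $j=1,\dots,2k$, let $\nu$ be the law of $f$ given $\mathcal G$, the event $f\in F_k$, and $M_1,\dots,M_{j-1}$. For independent $f,f'\sim\nu$, each event $|u_i|>|u_i'|$ has probability at most $1/2$. We can therefore fix $f^{(j)}\in F_k$, depending only on the conditioning, such that
$$
M_j:=\{i\in M_{j-1}:|u_i|>|u_i^{(j)}|\}
$$
has expected size at most $|M_{j-1}|/2$ under $\nu$. Set $h^k:=\max_{j\le2k}|u^{(j)}|$.

In both cases, let $E_k:=\{i:|u_i|>h_i^k\}$. The construction has three properties.

1. We have $\mathbb E(h_J^k)_+\le4k\,4^k\beta/\lambda^2$. This follows from $f^{(j)}\in F_k$ and $|I_{t+2\ell}|\ge|I_t|/2$.
2. Given $\mathcal G$, the vector $h^k$ has at most $1+\exp\{2k\,\Gamma(2|M_0|)\}$ possible values. Indeed, given the earlier sets, $M_j$ is determined by $2|M_0|$ comparisons. By (9), the expected logarithm of this count is at most $Ck^2r\ell$.
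3. We have $\mathbb EN^k_{S_2}(E_k)\le C\ell e_k$.

To prove the third property, note that the event $f\notin F_k$ contributes at most $\ell e_k$. On its complement,
$$
\mathbb E[N_{S_1}^k(E_k);f\in F_k]=\mathbb E[|M_{2k}|;f\in F_k]\le4^{-k}\mathbb E|M_0|\le r\ell .
$$
Given $\theta$ with $f\in F_k$, the set $E_k$ belongs to the fixed family of intersections of $2k$ sets $\{i:|u_i'|<|u_i|\}$. This family has $\log\Pi\le2k\,\Gamma(2N_k)$. Lemma 7 for $(S_1,S_2)$ and (9) now give the claim.

**Step 4: The final bet.** For $i\in I_{t+2\ell}$, let $k(i):=\min\{k\ge1:|u_i|\le h_i^k\}$, possibly infinite. Call $i$ *negligible* if
$$
|u_i|\le\tau_i,\qquad\text{or}\qquad k(i)<\infty\ \text{ and }\ |u_i|\le\lambda8^{-k(i)}h_i^{k(i)} .
$$
By property 1,
$$
\mathbb E[|u_J|;J\text{ negligible}]\le\Delta+\frac{4\beta}\lambda\sum_{k\ge1}k2^{-k}=\Delta+\frac{8\beta}\lambda .
$$
Let $c_i:=\mathbb E[\bar s_i\mid\mathcal H_T,\ i\text{ negligible}]$, or $0$ if that event is null. Set $s_i:=c_i$ when $i$ is negligible, and $s_i:=\bar s_i$ otherwise. Then $s_i\in[-1,1]$ is a function of $(f,\mathcal H_T,i)$. Using (12),
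$$
\mathbb E[s_i\mid\mathcal H_T]=0,\qquad\mathbb E[|u_J|-s_Ju_J]\le4\Delta+16\beta/\lambda .\tag{16}
$$

**Step 5: Approximating the bet.** Fix $k\ge1$. Given $h^1,\dots,h^k$ and $i\in I_{t+2\ell}$, form a list containing:

- $\tau_i$, and all powers of two in $[\tau_i,16^k\tau_i]$;
- for each $j\le k$, the numbers $h_i^j$ and $\lambda8^{-j}h^j_i$, and all powers of two in $[128^{-k}h_i^j,2h_i^j]$.

The *description* of $f'\in F$ at $i$ consists of $\operatorname{sign}u_i'$ and the indicators $\mathbf 1\{|u_i'|\le a\}$ for $a$ in the list. It is determined by $Ck^2$ comparisons.

The description of $f$ reveals whether $k(i)\le k$, which holds whenever $i\notin E_k$. In that case it also reveals $k(i)$ and whether $i$ is negligible. Suppose that $k(i)\le k$ and $i$ is not negligible.

- Since $|u_i|>\tau_i$, the description reveals whether $|\bar u_i|\le16^k\tau_i$. If so, it reveals $\bar u_i$.
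- If $16^k\lambda>1$, then $128^{-k}h_i^{k(i)}<|u_i|\le h_i^{k(i)}$, so it always reveals $\bar u_i$.

Decode a description as $0$ if it indicates $k(i)>k$. Otherwise, decode it as $c_i$ if $i$ is negligible, as $\bar s_i$ in the two cases where $\bar u_i$ is revealed, and as $\operatorname{sign}u_i$ in the remaining case.

Fix an order on $F$. Let $\hat f^k$ be the first member whose description agrees with that of $f$ at all $k$-marked positions of $S_2$. Let $s_i^k$ be the decoded description of $\hat f^k$ at $i$. Let $B_k\subseteq I_{t+2\ell}$ consist of the indices that lie in $E_k$ or at which the two descriptions differ. By (10),
$$
|s_i-s_i^k|\le2\cdot\mathbf 1\{i\in B_k\}+2\cdot\mathbf 1\{16^k\lambda\le1,\ |\bar u_i|>16^k\tau_i\}\,\mathbb P_\xi(R_i).\tag{17}
$$
The variable $W_k:=(h^j,\hat f^j)_{j\le k}$ is a function of $(f,\mathcal H_{t+3\ell})$, and $s_i^k$ is a function of $(W_k,\mathcal H_T,i)$. Counting values with property 2 and (9) bounds its conditional entropy:
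$$
H(W_k\mid\mathcal H_{t+3\ell})\le Ck^3r\ell .\tag{18}
$$

Draw $f^\dagger\sim\mu_T$, conditionally independent of everything else given $\mathcal H_T$. A dagger indicates that $f$ is replaced by $f^\dagger$, with the history, $J$, and $z$ unchanged. We claim that
$$
\mathbb E[\phi_{k,J};J\in B_k]+\mathbb E[\phi_{k,J};J\in B_k^\dagger]\le Ce_k .\tag{19}
$$
Consider all sets obtained by the definition of $B_k$ from a possible value of $(h^1,\dots,h^k)$ and any two members of $F$. This family is determined by $\mathcal G$ and contains both $B_k$ and $B_k^\dagger$. A member's trace on the marked indices is determined by the envelopes and the two descriptions there. Hence $\mathbb E\log\Pi\le Ck^3r\ell$. Apply Lemma 7 to $(S_2,S_4)$, given $(\theta,\mathcal G)$. For $B=B_k$ or $B=B_k^\dagger$,
$$
\ell\,\mathbb E[\phi_{k,J};J\in B]=\mathbb EN_{S_4}^k(B)\le2\,\mathbb EN_{S_2}^k(B)+Ck^3r\ell .
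$$
The marks on $S_2$ are $\mathcal H_T$-measurable, so $N_{S_2}^k(B_k^\dagger)$ has the same law as $N_{S_2}^k(B_k)=N_{S_2}^k(E_k)$. Property 3 proves (19).

Set $s^0:=0$. Combining (15), (17), and (19), we get
$$
\mathbb E\big[\phi_{k,J}|s_J-s_J^k|\big]\le Ce_k\qquad(k\ge0),\tag{20}
$$
where the case $k=0$ follows from $\mathbb E\phi_{0,J}\le r$.

**Step 6: Chaining the correlation.** Let $K$ be the least $k\ge1$ with $2^k\lambda|z_J|>1$, and let $K=1$ if $z_J=0$. Then $2^K\lambda|z_J|\le2$. Therefore
$$
\psi_k:=2^{k-2}\lambda z_J\mathbf 1\{k\le K\}(s_J^k-s_J^{k-1})\in[-1,1],
$$
and
$$
s_Jz_J=z_J(s_J-s_J^K)+\frac4\lambda\sum_{k\ge1}2^{-k}\psi_k .\tag{21}
$$
By (16) and conditional independence, $\mathbb E[s_J^\dagger z_J]=0$. We may thus bound $\mathbb E[s_Jz_J]$ by subtracting the daggered version of (21).

On $\{K=k,\ z_J\ne0\}$, we have $\phi_{k,J}=1$, $|z_J|\le2^{1-k}/\lambda$, and $16^k\lambda>1$. The last term of (17) then vanishes. By (19), the first term on the right of (21) and its daggered version both have expected absolute value at most $C\lambda^{-1}\sum_k2^{-k}e_k$.

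For the increments, let $\mathcal I_k$ be the mutual information between $W_k$ and $(J,y_J)$ given $\mathcal H_T$. The chain rule over $S_3$ and (18) give
$$
\mathcal I_k\le H(W_k\mid\mathcal H_{t+3\ell})/\ell\le Ce_k .
$$
This quantity is the relative entropy of the law of $(W_k,\mathcal H_T,J,y_J)$ with respect to that of $(W_k^\dagger,\mathcal H_T,J,y_J)$. The Donsker–Varadhan inequality gives $\mathbb E\varphi\le\mathcal I_k+\log\mathbb Ee^{\varphi^\dagger}$ for every bounded function $\varphi$ of this tuple. Apply it to $\psi_k$ and to $-\psi_k^2$, using $e^x\le1+x+x^2$ on $[-1,1]$ and $e^{-x}\le1-x/2$ on $[0,1]$:
$$
\mathbb E\psi_k\le\mathcal I_k+\mathbb E\psi_k^\dagger+\mathbb E(\psi_k^\dagger)^2,\qquad
\mathbb E(\psi_k^\dagger)^2\le2\mathcal I_k+2\,\mathbb E\psi_k^2 .
$$
Also, $\psi_k^2\le\phi_{k,J}(|s_J-s_J^k|+|s_J-s_J^{k-1}|)$ and $\phi_{k,J}\le4\phi_{k-1,J}$. By (20), it follows that $\mathbb E[\psi_k-\psi_k^\dagger]\le C(e_k+e_{k-1})$.

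Finally, $f\notin F_k$ means $2^k<\lambda\sqrt{D_t/\beta}$. Summing the resulting geometric series gives
$$
\mathbb E[s_Jz_J]\le\frac C\lambda\sum_{k\ge0}2^{-k}e_k
\le C\,\mathbb E\Big[\frac\beta\lambda+\lambda z_J^2+\lambda^2z_J^2\sqrt{D_t/\beta}\Big].\tag{22}
$$

**Step 7: Removing the conditioning.** Put $Z:=\langle z^2\rangle_{I_t}\le2D_t+4Q$. Since $z_J^2\le1\le d$, exchangeability gives
$$
\mathbb E[\lambda^2z_J^2\mid\theta,\mathcal H_t]
\le d\,\mathbb E\Big[\frac{z_J^2}{z_J^2+\sum_{p\in S_0}z_{i_p}^2}\,\Big|\,\theta,\mathcal H_t\Big]\le\beta,
$$
with $0/0:=0$. Under the same conditioning, Cauchy–Schwarz gives $\mathbb E[\lambda z_J^2]\le\sqrt{\beta Z}$, and Jensen gives $\mathbb E[\beta/\lambda]\le\beta+\sqrt{\beta Z}$. The unconditional means of $\beta/\lambda$ and of the right side of (22) are therefore at most $C(\beta+\mathbb E\sqrt{\beta(D_t+Q)})$.

Given the permutation, $T$, and the $U_p$, the bet $s_J$ is a function of $(f,y_{-J})$. Hence $\mathbb E[s_J(f_J-y_J)]\le\mathbb EL$. Also, $\mathbb E|u_J|=\Phi_t$ and $\mathbb E\Delta\le\Phi_t-\Phi_{t+4\ell}$. Taking expectations in (8) and using (16) and (22) completes the proof. ∎

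## D Proof of the one-inclusion inequality

**Lemma 10 (Solving the recursion).** *Let $a\ge0$ and $b\ge1$. Suppose that*
$$
\Phi_t\le a+8(\Phi_t-\Phi_{t+4\ell})+b/\ell\qquad\text{whenever }1\le\ell\le t\le m/12 .
$$
*Then $\Phi_p\le a+Cb/p$ for $1\le p<m$.*

*Proof.* The hypothesis says that $\Phi_{t+4\ell}-a\le\frac78(\Phi_t-a)+b/(8\ell)$. The bound $\Phi_p-a\le256b/p$ is trivial for $p\le256$. For $256<p\le m/12$, take $\ell=\lfloor p/64\rfloor\ge p/128$ and $t=p-4\ell\ge15p/16$. By induction,
$$
\Phi_p-a\le\big(\tfrac78\cdot\tfrac{16}{15}\cdot256+16\big)b/p\le256b/p .
$$
For the remaining $p$, use monotonicity and $\lfloor m/12\rfloor\ge p/24$. ∎

*Proof of Theorem 1.* The case $m=1$ is trivial, so assume $m\ge2$.

**Step 1: A constant-factor bound.** In Lemma 9, use $C\sqrt{\beta(D_t+Q)}\le\frac12(D_t+Q)+\frac12C^2\beta$ and move $\Phi_t/2$ to the left. Lemma 10 gives, for every prior,
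$$
\Phi_t\le\mathbb E[2L+Q]+Cd/t\qquad(1\le t<m).
$$
Apply this to the prior reweighted by $\kappa/\mathbb E\kappa$. The reweighting leaves $\mathbb E[y_i\mid f,\kappa,y_{-i}]$, and hence $L$, unchanged. Its posterior median $\tilde g$ is $\mathcal H_t$-measurable. With $\tilde D:=\langle|f-\tilde g|\rangle_{I_t}$, we obtain, under the original prior,
$$
\mathbb E[\kappa\tilde D]\le\mathbb E[\kappa(2L+Q)]+Cd/t .\tag{23}
$$

**Step 2: Comparing the two medians.** Condition on $\mathcal H_t$ and put $\omega:=\mathbb E\sqrt{\tilde D}$. By Markov's inequality, the event $E:=\{\tilde D\le16\omega^2\}$ has probability at least $3/4$. Since $g_i^t$ is a median, $|f_i-\tilde g_i|\ge|g_i^t-\tilde g_i|$ with probability at least $1/2$. Both events hold with probability at least $1/4$, so
$$
|g_i^t-\tilde g_i|\le4\,\mathbb E[|f_i-\tilde g_i|;E].
$$
Averaging over $I_t$ gives $D_t\le\tilde D+64\omega^2$. Hence $\mathbb E\sqrt{D_t}\le9\,\mathbb E\sqrt{\tilde D}$, conditionally and therefore also unconditionally.

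**Step 3: The sharp bound.** For $\ell\le t$, Step 2, the inequality $\sqrt{\beta x}\le\kappa x+\beta/\kappa$, and (23) give
$$
\beta+\mathbb E\sqrt{\beta(D_t+Q)}\le C\,\mathbb E\big[\kappa(\tilde D+Q)+\beta/\kappa\big]
\le C\,\mathbb E\big[\kappa(L+Q)+\beta/\kappa\big].
$$
By Lemma 9, the hypothesis of Lemma 10 holds with $a=\mathbb E[L+C\kappa(L+Q)]$ and $b=Cd\,\mathbb E[1/\kappa]$. Its conclusion at $p=m-1$ gives (5). ∎

## E Proof of the variance-adaptive guarantee

*Proof of Theorem 3.* Put $\epsilon:=\epsilon_1(f_0)$ and $w:=\mathbb E(Y-f_0(X))^2\le\bar\sigma^2+\epsilon$. Rounding does not increase the pseudo-dimension. It changes each of $\epsilon$, $w$, and $\|\hat g-f_0\|_1$ by at most $3/n\le3\alpha$. We may therefore assume that $Y$ and the class take values in $G$.

Fix $\kappa\in G\setminus\{0\}$. All sums and products below range over $n/2<t\le n$. Let $\zeta^{(t)}$ be the last summand of (3) for the first $t$ observations and the comparator $f_0$. Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ observations. The bet in $\zeta^{(t)}$ does not use $Y_t$, so
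$$
\mathbb E_{t-1}\zeta^{(t)}\ge\|\hat g_t-f_0\|_1-\epsilon-C_1\kappa(\epsilon+w).\tag{24}
$$
For a universal constant $C_2\ge1$, we also have
$$
|\zeta^{(t)}|\le C_2,\qquad\mathbb E_{t-1}(\zeta^{(t)})^2\le C_2\big(\|\hat g_t-f_0\|_1+w\big).\tag{25}
$$
Set $b:=\kappa/(4C_2)$ and $V_t:=1+b\zeta^{(t)}\in[3/4,5/4]$.

Let $\mathcal R_t$ consist of the events invariant under permutations of the first $t$ observations. Because the selected strategy commutes with permutations, $V_{t'}$ is $\mathcal R_t$-measurable for $t'>t$, and (3) gives $\mathbb E[\zeta^{(t)}\mid\mathcal R_t]\le C_1d/(\kappa t)$. Conditioning successively on $\mathcal R_t$, starting with the smallest $t$, yields $\mathbb E\prod_tV_t\le e^{C_1d}$. Conditioning on prefixes of the sample yields
$$
\mathbb E\prod_t\frac{V_t^{-1}}{\mathbb E_{t-1}V_t^{-1}}=1 .
$$
Apply Markov's inequality to both products and multiply the resulting bounds. With probability at least $1-\delta$,
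$$
-\sum_t\log\mathbb E_{t-1}V_t^{-1}\le C_1d+2\log(2/\delta).
$$
Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, the left side is at least $\sum_t\mathbb E_{t-1}[b\zeta^{(t)}-2b^2(\zeta^{(t)})^2]$. By (24), (25), and convexity of the norm,
$$
(1-\kappa/2)\|\hat g-f_0\|_1\le\epsilon+C\kappa(\epsilon+w)+C\alpha/\kappa .
$$
Use $(1-\kappa/2)^{-1}\le1+\kappa$, and take $\kappa$ to be the smallest grid point that is at least $\min\{1,\sqrt{\alpha/(\epsilon+w)}\}$. This gives (6). The choice of $\kappa$ is deterministic and enters only the analysis. ∎

## F Proofs of the lower bounds

Clipping cannot increase the error, so we assume $\hat g\in[0,1]$.

*Proof of Theorem 6(a).* We use the priors from the proper lower bound of Li, Han, and Jun (2026). Choose $a\in(0,1/2)$ with $1/(1-a)>c$. Put $b:=\frac12-a$ and $q:=1/(2(1-a))$. Let $\mathcal X=\mathbb N$, and let $\mathcal F$ consist of the constants $a$ and $1-a$. Take $X$ uniform on $[N]$ and $Y\mid X\sim\operatorname{Bernoulli}(\eta(X))$.

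Under $\Pi_-$, the values $\eta(j)$ are independent, equal to $a$ with probability $q$ and to $1$ otherwise. Let $\Pi_+$ be the law of $1-\eta$. Under either prior, $\epsilon_{1,*}\le b+o(1)$ in probability as $N\to\infty$. Both priors have coordinate mean $1/2$, so their sample laws coincide when the inputs are distinct. These laws are thus within total variation distance $n^2/N$.

Let $\mathcal L_\pm(g)$ be the mean error of a fixed function $g$ under $\Pi_\pm$. The triangle inequality gives
$$
\mathcal L_-(g)+\mathcal L_+(g)\ge q(1-2a)+(1-q)=\frac{2b}{1-a}.
$$
So for one of the two signs, $\mathcal L_\pm(\hat g)\ge b/(1-a)$ with probability at least $\frac12-n^2/N$ under $\Pi_\pm$. Given the sample and the learner's randomness, the unobserved values $\eta(j)$ remain independent draws from the prior. By Chebyshev's inequality, $\epsilon_1(\hat g)-\mathcal L_\pm(\hat g)\to0$ in probability.

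Set $\varepsilon_c:=\frac b2\big(\frac1{1-a}-c\big)$. For large $N$, the claimed event has probability at least $1/3$ under one prior, and hence under some fixed $\eta$. ∎

*Proof of Theorem 6(b).* Let $\mathcal F$ consist of all functions $\{0,\dots,d\}\to[0,1]$ that vanish at $0$. Put $p:=\max\{\sigma^2,\alpha/64\}$ and $\gamma:=\sqrt{\alpha/(64p)}\le1$. Give mass $p/d$ to each $j\in[d]$ and the remaining mass to $0$. For $\omega\in\{\pm1\}^d$, take Bernoulli responses with $\eta(0)=0$ and $\eta(j)=(1+\omega_j\gamma)/2$. Then
$$
\bar\sigma^2=\frac{p-\alpha/64}4\le\sigma^2,\qquad p\gamma\ge\frac{\sqrt{\sigma^2\alpha}+\alpha}{128}.
$$
If two sign vectors differ in $k$ coordinates, the Hellinger affinity of one observation is
$$
1-\frac{kp}d\Big(1-\sqrt{1-\gamma^2}\Big)\ge1-\frac{k\alpha}{64d}.
$$

Suppose $d\le\log(1/\delta)$. For opposite sign vectors, the affinity of the samples is at least $e^{-n\alpha/32}\ge\delta^{1/16}$, and the regression functions are $p\gamma$ apart. By Le Cam's two-point bound, under one of them $\epsilon_1(\hat g)\ge p\gamma/2$ with probability at least $\delta^{1/8}/4>\delta$.

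Suppose instead that $d>\log(1/\delta)$. For neighboring sign vectors, the affinity of the samples is at least $31/32$, so their total variation distance is at most $1/4$. Under a uniform $\omega$, thresholding $\hat g(j)$ at $1/2$ therefore misidentifies $\omega_j$ with probability at least $3/8$. It follows that at least $d/4$ signs are wrong with probability at least $1/6>\delta$. Each wrong sign costs at least $p\gamma/(2d)$, so on that event $\epsilon_1(\hat g)\ge p\gamma/8$. Some fixed $\omega$ attains this probability, which proves the claim. ∎
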